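# On the Batch Size Needed for Distribution-Free Learning from Untrusted Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning from untrusted batches, each of many sources contributes $B$ examples, and an adversary controls a fraction $\delta$ of the sources. Computationally intractable estimators reduce the resulting excess risk at the dimension-free rate $1/B$. However, known polynomial-time methods reach this rate only under assumptions on the data distribution, and their dimension-free guarantee is otherwise of order $1/\sqrt B$. We show that bounded prediction problems need no such assumption. We give a polynomial-time aggregator whose error in each direction scales with the second moment of the honest gradients in that direction. For exp-concave losses, including agnostic least squares, the attack then costs $O(\delta/B)$ in excess risk, which is optimal up to a constant. For halfspaces with margin $\gamma$, batches of size $O(1+\delta/(\epsilon\gamma\log(1/\gamma)))$ suffice for error $\epsilon$ under any distribution. For constant $\delta$, earlier methods need about $1/(\epsilon\gamma^2)$ examples per source, which is enough for a source to learn alone.

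## 1 Introduction

Training data are often collected from many small sources, such as users, sensors or clients in federated learning. Some of these sources may be faulty or malicious, and they are called Byzantine. Qiao and Valiant (2018) formalized this setting as learning from untrusted batches. Efficient algorithms are now known for discrete distributions and for structured one-dimensional problems (Chen et al., 2020; Jain and Orlitsky, 2020a,b).

For supervised learning, much is known about the statistical side. Every VC class can be learned with an error that vanishes as the batch size $B$ grows (Konstantinov et al., 2020; Jain and Orlitsky, 2020b). Median-of-means procedures tolerate corrupted blocks and attain the fast rate $1/B$ in regression (Lugosi and Mendelson, 2020; Lecué and Lerasle, 2020). However, these estimators are not known to run in polynomial time in high dimension. Qiao (2018) discusses a similar obstacle in collaborative learning.

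The usual efficient approach applies a robust mean estimator to the batch gradients (Yin et al., 2018; Diakonikolas et al., 2019; Zhu et al., 2023). For convex losses it gives an excess risk that decays as $1/\sqrt B$. Faster dimension-free guarantees assume strong convexity, or covariates that are isotropic or hypercontractive (Das et al., 2023; Diakonikolas et al., 2025). To our knowledge, it has remained open whether the fast rate is attainable in polynomial time for every distribution.

The gap is especially visible for halfspaces with margin $\gamma$. Let $\delta$ be the fraction of Byzantine sources. Robust minimization of the hinge loss gives error $O(\sqrt{\delta/B}/\gamma)$. Training on a few random batches, as in Kearns and Li (1993), gives $\tilde O(\delta/(B\gamma^2))$. Pooling the data and using a learner for malicious noise (Servedio, 2003; Long and Servedio, 2011) requires $\delta=\tilde O(\gamma)$. For constant $\delta$, none of these bounds is useful until $B$ is about $1/\gamma^2$, so none shows a substantial benefit from collaboration.

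We answer the question affirmatively, with the following results.

- We construct a polynomial-time aggregator that satisfies a Bernstein-type error bound in all bounded directions at once, for any $\delta<1/2$.
- For exp-concave losses and $\delta\le1/3$, we prove that the attack costs $O(\delta/B)$. This term has no logarithmic factor and does not depend on the dimension or the conditioning. A lower bound matches it.
- For halfspaces with margin $\gamma$, we obtain error $O(\delta/(B\gamma\log(1/\gamma)))$ in polynomial time, and the optimal error $O(\delta/B)$ with a time overhead of $2^{O(1/\gamma)}$. The first bound also improves the best malicious-noise tolerance that we know of without batches.

## 2 Preliminary

We consider the problem
$$\min_{w\in\mathcal W}F(w)=\mathbb E_{z\sim\mathcal D}[\ell(w,z)],$$
where $\mathcal D$ is an arbitrary distribution on a known domain $\mathcal Z$. There are $m\ge3$ sources. Source $j$ submits $z_{j,1},\dots,z_{j,B}\in\mathcal Z$, so the total number of examples is $N=mB$.

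An unknown set $\mathcal G$ of $h=(1-\delta)m$ sources is honest, where $\delta<1/2$ is known. This set is fixed before the data are drawn, and its examples are i.i.d. from $\mathcal D$. The other batches are arbitrary elements of $\mathcal Z^B$ and may depend on all the honest data.

For a function $f$ on $\mathcal Z$, let $Pf=\mathbb E_{\mathcal D}f$ and $P_jf=\frac1B\sum_if(z_{j,i})$. We write $\|\cdot\|$ for the Euclidean norm and $C$ for an absolute constant that may change between occurrences. We also set
$$g_w(z)=\nabla_w\ell(w,z),\qquad \kappa=\frac{\delta}{(1-2\delta)B},\qquad \varepsilon_N=\frac{\log^{3/2}(2N)}{\sqrt{(1-2\delta)N}}.$$
The following assumptions concern the loss and the domain. They do not restrict $\mathcal D$.

**Assumption 1 (Bounded gradients).** The set $\mathcal W\subset\mathbb R^d$ is closed and convex, contains $0$, and lies in the ball of radius $R$. The loss is differentiable in $w$, and $\|g_w(z)\|\le1$ on $\mathcal W\times\mathcal Z$. Gradients and projections onto $\mathcal W$ are computable in polynomial time.

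**Assumption 2 (Bounded complexity).** There is $\Lambda\ge1$ with the following property. For all $z_1,\dots,z_N\in\mathcal Z$ and $\xi\in(0,1]$, the set $\mathcal W$ has a $\xi$-net of size at most $\exp(\Lambda\log(2N)/\xi^2)$ for the distance $\max_i\|g_w(z_i)-g_{w'}(z_i)\|$.

**Assumption 3 (Exp-concavity).** There is $M>0$ such that, for every $z\in\mathcal Z$, the function $e^{-\ell(\cdot,z)/M}$ is concave on $\mathcal W$ and $|\langle g_w(z),w-w'\rangle|\le M$ for all $w,w'\in\mathcal W$.

The parameter $\Lambda$ affects only the sampling error. For an $L$-smooth loss, a volume bound gives $\Lambda=1+d\log(1+2LR)$. If $g_w(x,y)=\psi(\langle w,x\rangle,y)\,x$ with $\|x\|\le1$ and $\psi$ 1-Lipschitz in its first argument, then Fact 1 in Appendix A gives $\Lambda=C(1+R^2)$ in every dimension.

For example, suppose that $\|x\|\le1$, $|y|\le1$ and $|\langle w,x\rangle|\le1$ on the domain. Then the square loss $\frac14(\langle w,x\rangle-y)^2$ satisfies Assumption 3 with $M=2$. The logistic loss with labels $\pm1$ satisfies it with $M=e$. Our results on halfspaces do not use Assumption 3.

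We will use projected gradient descent:
$$w_1=0,\qquad w_{t+1}=\Pi_{\mathcal W}\Big(w_t-\frac{R}{\sqrt N}\,v_t\Big).\tag{1}$$
For any vectors with $\|v_t\|\le1$, the regret bound of Zinkevich (2003) gives
$$\frac1N\sum_{t=1}^N\langle v_t,w_t-w\rangle\le\frac R{\sqrt N}\qquad\text{for all }w\in\mathcal W.\tag{2}$$
It remains to compute a good $v_t$ from the untrusted batches.

## 3 Methodology

### 3.1 Effect of Batch Size on the Attainable Error

We begin with a limit that applies to every learner. It follows from the standard two-point argument for contamination models. All proofs are in Appendix B.

**Proposition 1.** Let $d\ge2$ and $\delta>0$. For any $m$ and any learner, each of the following problems has a distribution and an attack under which the expected excess risk is at least $\delta/(32B)$:

1. least squares over the unit ball;
2. classification of data separable with margin $1/\sqrt2$.

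Hence error $\epsilon$ requires $B\ge\delta/(32\epsilon)$, however many sources there are.

To see why standard aggregators miss this rate, let $w^*$ be a minimizer and put $f=\langle g_w,w-w^*\rangle/M$. Progress depends only on the aggregation error for this one function. Exp-concavity can absorb an error of $\frac14Pf^2$. An error of order $\sqrt{\kappa Pf^2}$ would therefore cost only $O(\kappa)$. A Euclidean error bound gives order $\sqrt\kappa$ even when $Pf^2$ is tiny.

The difficulty is that neither $w^*$ nor $Pf^2$ is known. One can estimate second moments from the pooled data and check that the batch averages vary no more than sampling would explain. But the adversary can inflate that estimate. Suppose that $f$ vanishes on the honest data, while each Byzantine batch has values $\pm1$ with average about $1/\sqrt B$. The check passes, and the pooled mean is off by about $\delta/\sqrt B$.

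Our remedy is to check $f^2$ as well. In the example, $f^2$ has average $0$ on honest batches and $1$ on Byzantine batches, which exposes the attack. The adversary cannot repeat the trick at this level, because $f^4\le f^2$. Since $f$ is unknown, we check every linear and every quadratic form in the gradient. This is an eigenvalue condition.

### 3.2 VCGD

We call the resulting method variance-checked gradient descent (VCGD). It assigns a weight $a_j$ to each source and a weight $a_{jk}$ to each pair of sources. Let $\mathcal A$ be the polytope
$$0\le a_j\le1,\qquad\sum_ja_j=h,\qquad0\le a_{jk}=a_{kj}\le a_j,\qquad\sum_ka_{jk}=ha_j.$$
For $a\in\mathcal A$, define the weighted mean and the spread between batches by
$$P_af=\frac1h\sum_ja_jP_jf,\qquad Q_a(f)=\frac1{2h^2}\sum_{j,k}a_{jk}(P_jf-P_kf)^2.$$
The honest point $a_j=\mathbf 1\{j\in\mathcal G\}$, $a_{jk}=a_ja_k$ belongs to $\mathcal A$. We denote the corresponding quantities by $P_{\mathcal G}$ and $Q_{\mathcal G}$.

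At a parameter $w$, the test functions are
$$\mathcal F_w=\{\langle u,g_w\rangle:\|u\|\le1\}\ \cup\ \{g_w^\top Ug_w:\|U\|_F\le1\}.$$
The spread that sampling does not explain is
$$\lambda_w(a)=\sup_{f\in\mathcal F_w}\Big[Q_a(f)-\frac4BP_af^2\Big]\ge0.$$

**Algorithm 1 (Aggregation at $w$).**

1. Compute $g_w(z_{j,i})$ for all submitted examples.
2. Find $a\in\mathcal A$ with $\lambda_w(a)\le\min_{\mathcal A}\lambda_w+1/N$.
3. Return $v=P_ag_w$.

**Algorithm 2 (VCGD).**

1. For $t=1,\dots,N$, obtain $v_t$ from Algorithm 1 at $w_t$ and update by (1).
2. Output an iterate $\hat w$ chosen uniformly from $w_1,\dots,w_N$.

Step 2 of Algorithm 1 is a semidefinite program of size polynomial in $N$. Indeed, the bracket above equals $\mathbf f^\top H(a)\mathbf f$, where $\mathbf f\in\mathbb R^N$ lists the values of $f$ and $H(a)$ is linear in $a$. Let $K_1$ be the Gram matrix of the $N$ gradients, and let $K_2$ be its entrywise square. The vectors $\mathbf f$ arising from $\mathcal F_w$ are exactly the vectors $K_s^{1/2}c$ with $\|c\|\le1$ and $s\in\{1,2\}$. Therefore
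$$\lambda_w(a)=\max\Big\{0,\ \max_{s=1,2}\lambda_{\max}\big(K_s^{1/2}H(a)K_s^{1/2}\big)\Big\}.$$
Only inner products are used. So when $\mathcal W$ is a ball, VCGD also runs in polynomial time for linear predictors given through a kernel.

Several ingredients come from earlier work. Comparing two variance estimates is the principle of the analysis of variance. It also underlies the filter of Jain and Orlitsky (2020a) for discrete distributions, where the mean determines the variance. Convex programs over sample weights appear in Diakonikolas et al. (2016), and pair variables are familiar from sum-of-squares relaxations (Kothari et al., 2018). What we add is a joint test of linear and quadratic forms against their own reweighted second moments, which requires no knowledge of the covariance.

## 4 Convergence

The first lemma holds for arbitrary data. Its Cauchy–Schwarz step is the resilience argument of Steinhardt et al. (2018).

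**Lemma 1.** For every $a\in\mathcal A$ and every function $f$,
$$(P_af-P_{\mathcal G}f)^2\le4\kappa B\,\big(Q_a(f)+Q_{\mathcal G}(f)\big).$$

The second lemma shows that the honest sources pass all tests simultaneously. Let $\mathcal F=\bigcup_{w\in\mathcal W}\mathcal F_w$, and define
$$\lambda^*=\sup_{f\in\mathcal F}\Big[Q_{\mathcal G}(f)-\frac4BP_{\mathcal G}f^2\Big],\qquad\zeta=\sup_{f\in\mathcal F}|P_{\mathcal G}f-Pf|.$$

**Lemma 2.** Under Assumptions 1 and 2,
$$\mathbb E\lambda^*\le\frac{C\Lambda\log^3(2N)}N,\qquad\mathbb E\zeta\le C\sqrt{\frac{\Lambda\log^3(2N)}N}.$$

Applying Lemma 1 first to $f^2$ and then to $f$ gives a bound that depends on the direction.

**Theorem 1 (Aggregation error).** Under Assumptions 1 and 2, there is a random variable $\Xi\ge0$, determined by the honest data, with $\mathbb E\Xi\le C\sqrt\Lambda\,\varepsilon_N$ and the following property. Take any attack and any $w\in\mathcal W$, and let $v$ be the output of Algorithm 1. Let $r\ge1$ and $\|u\|\le r$, and suppose that $f=\langle u,g_w\rangle$ takes values in $[-1,1]$ on $\mathcal Z$. Then
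$$|\langle u,v\rangle-Pf|\le8\sqrt{\kappa Pf^2}+20\kappa+r^2\Xi.$$
In particular,
$$P\Big(f-\frac{f^2}4\Big)\le\langle u,v\rangle+84\kappa+r^2\Xi.\tag{3}$$

The norm of $u$ enters only the last term, which vanishes as the number of sources grows. Combining (3) with (2) gives the fast rate.

**Theorem 2 (Exp-concave losses).** Under Assumptions 1, 2 and 3, let $r=\max\{1,2R/M\}$. For every distribution and every attack, VCGD runs in polynomial time and satisfies
$$\mathbb EF(\hat w)-\min_{\mathcal W}F\le\frac{84M\delta}{(1-2\delta)B}+CMr^2\sqrt\Lambda\,\varepsilon_N.$$

Consider least squares with $\delta\le1/3$, and suppose that $N$ is at least a suitable polynomial in $R$ and $1/\epsilon$. By Theorem 2 and Proposition 1, the smallest batch size that allows excess risk $\epsilon$ in the worst case is
$$B^*=\Theta\big(\max\{1,\delta/\epsilon\}\big),$$
with or without a polynomial bound on running time.

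Over the unit ball, the bound reads $O(\delta/B)+\tilde O(1/\sqrt N)$. When $d\ge\sqrt N$, a term of order $1/\sqrt N$ is necessary even without an attack (Shamir, 2015). In that case, up to logarithms, the attack leaves the rate unchanged exactly when $B\gtrsim\delta\sqrt N$. A bound of order $\sqrt{\delta/B}$ would require $B\gtrsim\delta N$.

We now turn to classification. Let $\mathcal Z=\mathcal X\times\{\pm1\}$, and let $\phi$ map $\mathcal X$ into a Euclidean unit ball, with an efficiently computable kernel. Define
$$\operatorname{err}(w)=\Pr_{\mathcal D}[y\langle w,\phi(x)\rangle\le0],\qquad s(t)=\min\{1,\max\{0,1-t\}\}.$$
We run VCGD on the ball of radius $R=N^{1/4}$ with the smoothed hinge loss, whose gradient is
$$g_w(x,y)=-s\big(y\langle w,\phi(x)\rangle\big)\,y\,\phi(x).$$

**Theorem 3 (Classification).** Let $r\ge1$ and $\gamma\in(0,1]$. Suppose that some $u$ with $\|u\|\le r$ satisfies $|\langle u,\phi(x)\rangle|\le1$ on $\mathcal X$ and $\Pr_{\mathcal D}[y\langle u,\phi(x)\rangle<\gamma]\le\mathrm{opt}$. Then, for every attack,
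$$\mathbb E\operatorname{err}(\hat w)\le\frac{3\,\mathrm{opt}+112\kappa}\gamma+\frac{Cr^2\log^{3/2}(2N)}{\gamma\sqrt{1-2\delta}\,N^{1/4}}.$$

With $\phi(x)=x$ and $r=1$, this is a proper learner for halfspaces, and the attack costs $O(\kappa/\gamma)$. Because the first term does not depend on $r$, we can also enlarge the margin with a polynomial kernel. This use of kernels is due to Shalev-Shwartz et al. (2011) and Birnbaum and Shalev-Shwartz (2012).

**Proposition 2 (Halfspaces).** Let $\mathcal X$ be the unit ball of $\mathbb R^d$, and let $\delta\le1/3$ and $\epsilon\in(0,1)$. Suppose that a unit vector $w^*$ satisfies $\Pr_{\mathcal D}[y\langle w^*,x\rangle<\gamma]\le\mathrm{opt}$. Let $k\le1/\gamma$ be a positive odd integer, and let $N\ge C^k/(\gamma\epsilon)^5$. Then VCGD with the kernel $\frac1{2k}\sum_{i=1}^{2k}\langle x,x'\rangle^i$ runs in time $\mathrm{poly}(N,d)$ and satisfies
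$$\mathbb E\operatorname{err}(\hat w)\le\frac{C}{k\gamma}\Big(\mathrm{opt}+\frac\delta B\Big)+\epsilon.$$

Take $\mathrm{opt}=0$ and $\gamma\le1/2$. With $k=\Theta(\log(1/\gamma))$, the required sample size and running time are polynomial, and error $O(\epsilon)$ is reached with
$$B=O\Big(1+\frac{\delta}{\epsilon\gamma\log(1/\gamma)}\Big).$$
With $k=\Theta(1/\gamma)$, the cost of the attack matches Proposition 1.

The dependence on $\gamma$ is tied to a classical problem. Under malicious noise of rate $\eta\le1/8$, a group of $\lfloor1/(8\eta)\rfloor$ examples is clean with probability at least $7/8$. Grouping the examples therefore produces, with high probability, an instance of our model with $\delta=1/4$.

Proposition 2 thus tolerates malicious noise of rate $\Omega(\epsilon\gamma\log(1/\gamma))$ in polynomial time. The best earlier rate that we know of is $\Omega(\epsilon\gamma\sqrt{\log(1/\gamma)})$ (Long and Servedio, 2011; Birnbaum and Shalev-Shwartz, 2012). By the same reduction, any better dependence on $\gamma$ for batches would further improve the tolerance in that model.

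## 5 Conclusion

We have shown that the fast rate for learning from untrusted batches is attainable in polynomial time for every distribution on a bounded domain. For exp-concave losses, the worst-case cost of the attack is $\Theta(\delta/B)$ when $\delta\le1/3$. For halfspaces, collaboration succeeds with batches of roughly the square root of the size that a source would need to learn alone.

Three limitations remain. We do not prove that the factor $1/(\gamma\log(1/\gamma))$ is necessary for polynomial-time algorithms. Our sampling terms are not optimal in low dimension or for classification. Finally, our adversary sees all the honest data, but cannot use them to choose which sources to corrupt.

## Appendix A. Known Results

**Fact 1 (Dual Sudakov inequality; Pajor and Tomczak-Jaegermann, 1986).** Let $x_1,\dots,x_N$ lie in a Euclidean unit ball. That ball has a $\xi$-net of size at most $\exp(C\log(2N)/\xi^2)$ for the seminorm $u\mapsto\max_i|\langle u,x_i\rangle|$.

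**Fact 2 (Krahmer et al., 2014, Theorem 3.1, combined with Dudley's bound on $\gamma_2$).** Let $\mathcal M$ be a set of matrices with Frobenius norms at most $d_F$ and operator norms at most $d_{\rm op}$. Let $\mathcal N(t)$ be its covering number at radius $t$ in operator norm, and suppose that
$$\Gamma\ge d_{\rm op}+\int_0^{d_{\rm op}}\sqrt{\log\mathcal N(t)}\,dt.$$
Let $\sigma$ be a vector of independent uniform signs. For every $\tau\ge1$, with probability at least $1-2e^{-\tau}$,
$$\sup_{A\in\mathcal M}\big|\|A\sigma\|^2-\|A\|_F^2\big|\le C\big(\Gamma^2\tau+\Gamma d_F\sqrt\tau\big).$$

## Appendix B. Proofs

### B.1 Proof of Proposition 1

Let $p=\delta/(4B)$. The distribution $\mathcal D_\pm$ puts mass $p$ on $(e_1,\pm1)$ and the rest on a default example. The default is $(0,0)$ for regression and $(e_2,1)$ for classification. For any predictor, the excess risks under $\mathcal D_+$ and $\mathcal D_-$ sum to at least $p/2$.

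The law of a batch is $\mathcal D_\pm^B=q\mu_0+(1-q)\mu_\pm$, where $q=(1-p)^B$ and $\mu_0$ is the point mass on the all-default batch. Put $\delta'=(1-q)/(2-q)$, so that $\delta'\le pB=\delta/4$.

Under $\mathcal D_\pm$, make each source Byzantine independently with probability $\delta'$, and let Byzantine sources sample from $\mu_\mp$. In both cases the batches are independent with the same law,
$$\frac{q\mu_0+(1-q)\mu_++(1-q)\mu_-}{2-q}.$$

To respect the budget, cancel the attack whenever more than $\delta m$ sources are selected. By Markov's inequality, this has probability at most $1/4$. The two resulting laws of the input are therefore within total variation distance $1/2$. So the two expected excess risks sum to at least $p/4$, and one of them is at least $p/8=\delta/(32B)$. By averaging, the same bound holds for some fixed set of Byzantine sources. ∎

### B.2 Proof of Lemma 1

Let $e_j=P_jf-P_{\mathcal G}f$ and $S=\sum_{j\notin\mathcal G}a_je_j^2$. We omit the argument $f$ of $Q_a$ and $Q_{\mathcal G}$. Note that $\sum_{j\in\mathcal G}e_j=0$ and $\sum_{j\in\mathcal G}e_j^2=hQ_{\mathcal G}$. Hence
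$$h(P_af-P_{\mathcal G}f)=\sum_{j\notin\mathcal G}a_je_j-\sum_{j\in\mathcal G}(1-a_j)e_j.$$
The two sums have the same total weight, which is at most $\delta m$. By Cauchy–Schwarz,
$$h^2(P_af-P_{\mathcal G}f)^2\le2\delta m\,(S+hQ_{\mathcal G}).\tag{4}$$

For every $j$, the constraints give $\sum_{k\in\mathcal G}a_{jk}\ge(h-\delta m)a_j=(1-2\delta)ma_j$. Using $e_j^2\le2(e_j-e_k)^2+2e_k^2$, we obtain
$$(1-2\delta)mS\le\sum_{j\notin\mathcal G}\sum_{k\in\mathcal G}a_{jk}e_j^2\le2h^2Q_a+2\delta mhQ_{\mathcal G}.$$
Since $m\le2h$, it follows that
$$S+hQ_{\mathcal G}\le\frac{2h^2Q_a+mhQ_{\mathcal G}}{(1-2\delta)m}\le\frac{2h^2(Q_a+Q_{\mathcal G})}{(1-2\delta)m}.$$
Substituting this into (4) proves the lemma. ∎

### B.3 Proof of Lemma 2

**Step 1: entropy.** Every $f\in\mathcal F$ takes values in $[-1,1]$, and $0\in\mathcal F$. Fix at most $N$ examples, and let $\mathcal N_\infty(\xi)$ be the covering number of $\mathcal F$ in the maximum norm on them.

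Take a $\xi/4$-net of $\mathcal W$ from Assumption 2. On the unit ball, $\|gg^\top-g'g'^\top\|_F\le2\|g-g'\|$. So moving $w$ to the net changes each test function by at most $\xi/2$. At each net point, apply Fact 1 at radius $\xi/2$, once to the vectors $g_w(z_i)$ and once to the matrices $g_w(z_i)g_w(z_i)^\top$. This gives
$$\log\mathcal N_\infty(\xi)\le C\Lambda\log(2N)/\xi^2.$$
For $\xi\le1/N$, use instead the trivial bound $N\log(2/\xi)$. Together these yield
$$1+\int_0^1\sqrt{\log\mathcal N_\infty(\xi)}\,d\xi\le J:=C\sqrt\Lambda\log^{3/2}(2N).$$
There are $hB\ge N/2$ honest examples. Symmetrization and Dudley's inequality therefore give $\mathbb E\zeta\le CJ/\sqrt N$.

**Step 2: reduction to disjoint pairs.** For distinct $j,k\in\mathcal G$, let $\Delta_i^{jk}(f)=f(z_{j,i})-f(z_{k,i})$. Write $\operatorname{avg}$ for the average over such pairs. We have
$$Q_{\mathcal G}(f)\le\frac1{2B^2}\operatorname{avg}\Big(\sum_i\Delta_i^{jk}(f)\Big)^2,\qquad\operatorname{avg}\sum_i\Delta_i^{jk}(f)^2\le4B\,P_{\mathcal G}f^2.$$
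Consequently,
$$Q_{\mathcal G}(f)-\frac4BP_{\mathcal G}f^2\le\frac1{2B^2}\operatorname{avg}\Big[\Big(\sum_i\Delta_i^{jk}(f)\Big)^2-2\sum_i\Delta_i^{jk}(f)^2\Big].$$

Let $n=\lfloor h/2\rfloor\ge m/6$. As in Hoeffding (1963), the average over all pairs is the expectation of the average over $n$ random disjoint pairs. By Jensen's inequality and exchangeability, we may bound the expected supremum using $n$ fixed disjoint pairs.

Let $A_f\in\mathbb R^{n\times nB}$ be the matrix whose $l$-th row holds the $B$ differences of pair $l$ in the $l$-th block, and is zero elsewhere. Swapping the $i$-th examples within a pair preserves the law of the data. It also flips the sign of the corresponding entry of $A_f$ for all $f$ at once. Thus, for a vector $\sigma$ of independent uniform signs,
$$\mathbb E\lambda^*\le\frac1{2nB^2}\,\mathbb E\sup_{f\in\mathcal F}\big(\|A_f\sigma\|^2-2\|A_f\|_F^2\big).\tag{5}$$

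**Step 3: peeling.** Condition on the data. The rows of $A_f$ have disjoint supports, so
$$\|A_f-A_{f'}\|_{\rm op}\le2\sqrt B\max_{j\in\mathcal G,\,i}|f(z_{j,i})-f'(z_{j,i})|.$$
By Step 1, Fact 2 applies to every subset of $\{A_f\}$ with $\Gamma=C\sqrt BJ$.

Let $\mathcal M_0$ contain the matrices with $\|A_f\|_F\le\Gamma$. For $i\ge1$, let $\mathcal M_i$ contain those with $2^{i-1}\Gamma<\|A_f\|_F\le2^i\Gamma$. Fix $\tau\ge1$, and apply Fact 2 to $\mathcal M_i$ with parameter $\tau+i$. All these bounds hold together with probability at least $1-4e^{-\tau}$.

On that event, every $A\in\mathcal M_i$ with $i\ge1$ satisfies
$$\begin{aligned}\|A\sigma\|^2-2\|A\|_F^2&\le\Gamma^2\big(C(\tau+i)+C2^i\sqrt{\tau+i}-4^{i-1}\big)\\&\le\Gamma^2\big(C'(\tau+i)-4^i/8\big)\le C''\Gamma^2\tau.\end{aligned}$$
The same final bound holds directly on $\mathcal M_0$. Integrating the tail shows that the expectation in (5) is at most $C\Gamma^2$. Hence $\mathbb E\lambda^*\le CJ^2/(nB)\le CJ^2/N$. ∎

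### B.4 Proof of Theorem 1

Let $a$ be the point chosen by Algorithm 1. The honest point is feasible, so $\lambda_w(a)\le\lambda^*+1/N$. Define
$$\nu=\sqrt{4\kappa B\,(2\lambda^*+1/N)},\qquad\Xi=\nu+9\zeta.$$
Lemma 2 and Jensen's inequality give $\mathbb E\Xi\le C\sqrt\Lambda\,\varepsilon_N$.

By Lemma 1 and homogeneity, every $c>0$ and $\varphi\in c\mathcal F_w$ satisfy
$$(P_a\varphi-P_{\mathcal G}\varphi)^2\le16\kappa\,(P_a\varphi^2+P_{\mathcal G}\varphi^2)+c^2\nu^2.\tag{6}$$
We have $f\in r\mathcal F_w$. Taking $U=uu^\top$ shows that $f^2\in r^2\mathcal F_w$. Put
$$X=P_af^2,\qquad Y=P_{\mathcal G}f^2,\qquad\theta=r^2\nu.$$

First apply (6) to $f^2$. Since $f^4\le f^2$ on every submitted example,
$$(X-Y)^2\le16\kappa(X+Y)+\theta^2=16\kappa(X-Y)+32\kappa Y+\theta^2.$$
Solving this quadratic inequality gives
$$X-Y\le16\kappa+\sqrt{32\kappa Y}+\theta\le2Y+20\kappa+\theta.$$
Thus $X+Y\le4Y+20\kappa+\theta$.

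Next apply (6) to $f$. Since $r\nu\le\theta$,
$$(P_af-P_{\mathcal G}f)^2\le64\kappa Y+320\kappa^2+16\kappa\theta+\theta^2\le64\kappa Y+(18\kappa+\theta)^2.$$
So $|P_af-P_{\mathcal G}f|\le8\sqrt{\kappa Y}+18\kappa+r^2\nu$.

Finally, we pass to the population. We have $|P_{\mathcal G}f-Pf|\le r^2\zeta$ and $Y\le Pf^2+r^2\zeta$. Moreover, $8\sqrt{\kappa r^2\zeta}\le2\kappa+8r^2\zeta$. As $P_af=\langle u,v\rangle$, the first claim follows. Inequality (3) then follows from $8\sqrt{\kappa Pf^2}\le\frac14Pf^2+64\kappa$. ∎

### B.5 Proof of Theorem 2

Let $w^*$ minimize $F$ on $\mathcal W$. Put $u_t=(w_t-w^*)/M$ and $f_t=\langle u_t,g_{w_t}\rangle$. Then $\|u_t\|\le r$ and $|f_t|\le1$.

Concavity of $e^{-\ell(\cdot,z)/M}$ gives
$$0<e^{-\ell(w^*,z)/M}\le e^{-\ell(w_t,z)/M}\big(1+f_t(z)\big).$$
As in Hazan et al. (2007), take logarithms and use $\log(1+x)\le x-x^2/4$ on $(-1,1]$. This yields $\ell(w_t,z)-\ell(w^*,z)\le M\big(f_t(z)-f_t(z)^2/4\big)$.

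Theorem 1 holds for all $w$ simultaneously, so it applies to the data-dependent point $w_t$. By (3),
$$F(w_t)-F(w^*)\le\langle v_t,w_t-w^*\rangle+84M\kappa+Mr^2\Xi.$$
Each $v_t$ is a convex combination of gradients, so $\|v_t\|\le1$. Average over $t$, apply (2), and take expectations. The term $R/\sqrt N$ is at most $Mr\varepsilon_N$ and is absorbed into the sampling term. ∎

### B.6 Proof of Theorem 3

The function $s$ is 1-Lipschitz, so Assumptions 1 and 2 hold with $\Lambda=CR^2$. Write
$$s_t(x,y)=s\big(y\langle w_t,\phi(x)\rangle\big),\qquad f_t=\langle-u,g_{w_t}\rangle=s_t\cdot y\langle u,\phi(x)\rangle.$$
Then $|f_t|\le1$ and $Ps_t\ge\operatorname{err}(w_t)$. There are two cases.

- If $y\langle u,\phi(x)\rangle\ge\gamma$, then $f_t\in[0,1]$ and $f_t-f_t^2/4\ge\frac34\gamma s_t$.
- Otherwise, $f_t-f_t^2/4\ge-\frac54\ge\frac34\gamma s_t-2$.

Applying (3) to $-u$ gives
$$\tfrac34\gamma\operatorname{err}(w_t)\le-\langle u,v_t\rangle+2\,\mathrm{opt}+84\kappa+r^2\Xi.\tag{7}$$

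Since $x\,s(x)\le1/4$ for every real $x$, we have $\langle w_t,g_{w_t}(z)\rangle\ge-1/4$ for every $z\in\mathcal Z$. Hence $\langle w_t,v_t\rangle\ge-1/4$. Now apply (2) with the comparator $Ru/r\in\mathcal W$ to obtain
$$-\frac1N\sum_{t=1}^N\langle u,v_t\rangle\le\frac r{\sqrt N}+\frac r{4R}.$$
Average (7) over $t$ and take expectations. The theorem follows from $R=N^{1/4}$ and $\mathbb E\Xi\le CR\,\varepsilon_N$. ∎

### B.7 Proof of Proposition 2

Let $T_k$ be the Chebyshev polynomial of degree $k$. Since $k$ is odd, $K(t)=(T_k(t)/t)^2$ is an even, nonnegative polynomial. Define
$$Z=\int_0^1K(x)\,dx,\qquad p(t)=\frac1Z\int_0^tK(x)\,dx=\sum_{i=1}^{2k}c_it^i.$$
The polynomial $p$ is odd and nondecreasing, and $p(1)=1$. Hence $|p|\le1$ on $[-1,1]$.

For odd $k$, we have $|T_k(\sin\vartheta)|=|\sin k\vartheta|$. It follows that $K(t)\le\min\{k^2,t^{-2}\}$ on $(0,1]$, so $Z\le2k$.

For $0\le t\le1/k$, we have $kt\le k\arcsin t\le\pi/2$. Thus $K(t)\ge4k^2/\pi^2\ge0.4k^2$ on this interval. Therefore
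$$Z\ge0.4k,\qquad p(\gamma)\ge\frac{0.4k^2\gamma}{2k}=\frac{k\gamma}5.$$

By the recurrence $T_{i+1}=2tT_i-T_{i-1}$, the absolute values of the coefficients of $T_k$ sum to at most $3^k$. Hence $\sum_i|c_i|\le9^k/Z\le2.5\cdot9^k/k$. Now set
$$\phi(x)=\frac1{\sqrt{2k}}\bigoplus_{i=1}^{2k}x^{\otimes i},\qquad u=\sqrt{2k}\,\bigoplus_{i=1}^{2k}c_i\,(w^*)^{\otimes i}.$$
Then $\|\phi(x)\|\le1$, $\langle u,\phi(x)\rangle=p(\langle w^*,x\rangle)$ and $\|u\|\le4\cdot9^k$.

Theorem 3 therefore applies with margin $k\gamma/5$, with $r=4\cdot9^k$, and with the same value of $\mathrm{opt}$. Since $\kappa\le3\delta/B$, its first term has the claimed form. Its second term is at most $C\cdot81^k/(\gamma N^{1/5})$, which is at most $\epsilon$ under the stated condition on $N$. ∎
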